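# Overfitting of the Rayleigh quotient quasi-posterior in sparse canonical correlation analysis, and the range of sparse Gaussian projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rayleigh quotient quasi-posterior of Zhu and Atchadé estimates sparse canonical vectors at the minimax rate when the model size is capped near the true sparsity. In practice the cap is removed. We determine what happens then, for Gaussian data with one canonical pair of correlation $\lambda$. Explicit thresholds separate three phases: minimax contraction, polynomially slower contraction with an explicit exponent, and inconsistency. In the last phase a draw selects of order $n/\log p$ variables and reports a correlation that does not depend on $\lambda$. In every phase, the product of the in-sample and out-of-sample correlations tends to $\lambda^2$. The analysis rests on a description of all the scatter plots that $k$-sparse projections can extract from Gaussian noise when $k\log(p/n)$ is proportional to $n$. They form a region cut out by three relative entropy inequalities. For white noise, each of them can be produced by one greedy pass through the columns.

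## 1 Introduction

Sparse canonical correlation analysis (CCA) looks for a few variables in each of two datasets whose linear combinations are highly correlated. With $n$ observations, $p$ variables and sparsity $s_\star$, the minimax squared error is of order $s_\star\log(p/s_\star)/n$ [12]. Tan et al. [21] approach the problem by maximizing a sample Rayleigh quotient under a sparsity constraint. Zhu and Atchadé [23] multiply that quotient by a factor $\sigma_n\propto n$, treat it as a log-likelihood, and combine it with a spike-and-slab prior.

The minimax guarantee in [23] requires a prior that allows at most $s$ variables, with $s$ of the order of $s_\star$. The recommended implementation takes $s=p$, because the prior concentrates on small models anyway. We ask what this uncapped distribution converges to. The quasi-log-likelihood is bounded by $\sigma_n$, and each variable costs a multiple of $\log p$. The answer therefore depends on models of size $n/\log p$, on which sample covariances are no longer uniformly accurate. One has to know exactly how much structure such models can find in noise.

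Earlier work on spurious structure concerns other scales. Fan, Shao and Zhou [10] find the law of the maximum spurious correlation with one response when $k\log(pn)=o(n^{1/7})$. Extremes over principal submatrices of a Wishart matrix are treated in [4, 8] for fixed or slowly growing $k$. In projection pursuit, following Diaconis and Freedman [7], Bickel, Kur and Nadler [1] show that all $k$-sparse projections of Gaussian noise look Gaussian if $k\log p=o(n)$. They also show that unrestricted projections can imitate any law if $p/n\to\infty$. For dense projections with $p\propto n$, Montanari and Zhou [14, 15] give inner and outer bounds on the attainable laws, and describe those reached by message passing. Dense CCA with $p\propto n$ is analyzed in [3].

We prove three results.

* We compute the limiting model size, in-sample correlation and out-of-sample correlation of the uncapped quasi-posterior (Theorem 1). We also compute both correlations for the constrained maximizer that [21] targets (Proposition 2).
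* We locate the threshold up to which the quasi-posterior adapts to unknown sparsity, and we find its error exponent beyond that threshold (Theorem 3).
* We identify all joint empirical laws of two sparse projections in the critical regime between the two cases of [1]. For white noise, all of them are attainable in linear time (Theorem 4).

To our knowledge, no exact description of the attainable laws in this regime was available, even for a single projection.

Section 2 states the results and Section 3 describes the algorithm. Proofs are in the appendices.

## 2 The quasi-posterior without a sparsity cap

Let $(X,Y)\in\mathbb R^{p_x}\times\mathbb R^{p_y}$ be centered, with covariance blocks $\Sigma_x,\Sigma_y,\Sigma_{xy}$. Put $p=p_x+p_y$ and

$$A=\begin{pmatrix}0&\Sigma_{xy}\\ \Sigma_{xy}^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}\Sigma_x&0\\0&\Sigma_y\end{pmatrix}.$$

Let $\hat A,\hat B$ be the same matrices built from the sample second moments of $\mathbf Z=\{(X_i,Y_i)\}_{i\le n}$. With $0/0=0$, define

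$$\mathsf R(\theta)=\frac{\theta^\top A\theta}{\theta^\top B\theta},\qquad \mathsf R_n(\theta)=\frac{\theta^\top\hat A\theta}{\theta^\top\hat B\theta}.$$

Both lie in $[-1,1]$. We call them the out-of-sample and in-sample correlations of $\theta$. For $\delta\in\{0,1\}^p$, let $\theta_\delta$ be the entrywise product. The quasi-posterior of [23] with $s=p$ is

$$\Pi(\delta,d\theta\mid\mathbf Z)\propto\Big(p^{-\mathsf u}\sqrt{\rho_1/\rho_0}\Big)^{\|\delta\|_0}\exp\Big(-\frac{\rho_1}2\|\theta_\delta\|_2^2-\frac{\rho_0}2\|\theta-\theta_\delta\|_2^2+\sigma_n\mathsf R_n(\theta_\delta)\Big)d\theta. \tag{1}$$

We work in the model used for the simulations of [21, 23].

**H1.** *The observations are i.i.d. Gaussian. The eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $[1/\kappa,\kappa]$, and*

$$\Sigma_{xy}=\lambda\,\Sigma_xv_{x\star}v_{y\star}^\top\Sigma_y,\qquad v_{x\star}^\top\Sigma_xv_{x\star}=v_{y\star}^\top\Sigma_yv_{y\star}=1.$$

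*The constants $\kappa$ and $\lambda\in[0,1)$ are fixed.*

Set $\theta_\star=(v_{x\star}^\top,v_{y\star}^\top)^\top/\sqrt2$. Its support is $S_\star$, and $s_\star=|S_\star|$.

**H2.** *The parameter $\mathsf u>1$ is fixed. As $n\to\infty$, we have $s_\star\log p=o(n)$ and*

$$\frac{\sigma_n}n\to\beta\in(0,\infty),\qquad \frac{\log n}{\log p}\to a\in[0,1),\qquad \frac{\log s_\star}{\log p}\to a_\star .$$

We write

$$L=\log(p/n),\qquad \gamma=\frac{\mathsf u}{1-a},\qquad J(r)=-\tfrac12\log(1-r^2).$$

"With high probability" (w.h.p.) means with probability tending to one. A statement about $(\delta,\theta)$ holds *under $\Pi$* if its quasi-posterior probability tends to one in probability. Limits under $\Pi$ are understood in the same way.

### 2.1 In-sample and out-of-sample correlation

**Theorem 1.** *Assume H1–H2, and set*

$$r_0=\frac{\sqrt{\gamma^2+4\beta^2}-\gamma}{2\beta},\qquad \bar r=\max(\lambda,r_0).$$

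*Then, under $\Pi$,*

$$\mathsf R_n(\theta_\delta)\to\bar r,\qquad \mathsf R(\theta_\delta)\to\frac{\lambda^2}{\bar r},\qquad \frac{\|\delta\|_0\,L}{n}\to J(\bar r)-J(\lambda).$$

*Proof.* See Section A.1.

The reported correlation thus has a floor $r_0$, fixed by the tuning parameters and $a$. The floor is reached even when the two datasets are independent. When $0<\lambda<r_0$, the factor gained in sample is exactly the factor lost out of sample. The same relation holds for the constrained maximizer.

**Proposition 2.** *Assume H1–H2. Let $sL/n\to\alpha\in(0,\infty)$, and let $\hat\theta$ maximize $\mathsf R_n$ subject to $\|\theta\|_0\le s$. Then, in probability,*

$$\mathsf R_n(\hat\theta)\to r_\alpha:=\sqrt{1-(1-\lambda^2)e^{-2\alpha}},\qquad \mathsf R(\hat\theta)\to\lambda^2/r_\alpha .$$

*Proof.* See Section A.1.

### 2.2 Rate of convergence

Let $P_\theta=\theta\theta^\top/\|\theta\|_2^2$, with $P_0=0$. The loss in [23] is $\ell(\theta)=\|P_\theta-P_{\theta_\star}\|_{\mathsf F}$, and the estimator is $\widehat{\mathcal P}=\int P_{\theta_\delta}\,d\Pi$. For $\lambda>0$, put

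$$b=\beta\,\frac{1-\lambda^2}{\lambda},\qquad b_1=\frac{\mathsf u+(a-a_\star)/2}{1-a_\star}.$$

Then $\mathsf u\le b_1\le\gamma$, and $b>\gamma$ is equivalent to $\lambda<r_0$.

**Theorem 3.** *Assume H1–H2 and $\lambda>0$. There are constants $c,C>0$ such that the following hold.*

1. *If $b<b_1$, then $\ell(\theta_\delta)^2\le Cs_\star\log(p)/n$ under $\Pi$. The same bound holds w.h.p. for $\|\widehat{\mathcal P}-P_{\theta_\star}\|_{\mathsf F}^2$.*
2. *If $b_1<b\le\gamma$, then under $\Pi$ we have $\ell(\theta_\delta)\to0$ and*
$$\ell(\theta_\delta)^2=\frac{p^{\zeta+o(1)}}{n},\qquad \zeta=\frac{b-\mathsf u-a/2}{b-1/2}\in(a_\star,a].$$
3. *If $b>\gamma$, then $\ell(\theta_\delta)\ge c$ under $\Pi$, and $\|\widehat{\mathcal P}-P_{\theta_\star}\|_{\mathsf F}\ge c$ w.h.p.*

*Proof.* See Section A.2.

Part 1 gives the minimax rate without knowledge of $s_\star$. Parts 2 and 3 show that its threshold cannot be raised. They do not contradict the theorem of [23], whose restricted eigenvalue assumption excludes $s=p>n$.

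#### 2.2.1 Hyper-parameter tuning

The mixing experiments of [23] use $\sigma_n=2n$ and $\mathsf u=1.5$. For these values, with $p=n^2$ and bounded $s_\star$, the theorems give the following. The upper threshold is rounded.

| True correlation | Limit of $\mathsf R_n$ | Limit of $\mathsf R$ | Squared loss of a draw |
|---|---|---|---|
| $\lambda>0.654$ | $\lambda$ | $\lambda$ | $O(\log n/n)$ |
| $0.5\le\lambda<0.654$ | $\lambda$ | $\lambda$ | $n^{2\zeta-1+o(1)}$ |
| $0<\lambda<0.5$ | $0.5$ | $2\lambda^2$ | bounded away from $0$ |

The simulations in [23] have $\lambda\in\{0.8,0.9\}$, which falls in the first row. If a lower bound $\lambda_0>0$ on $\lambda$ is known, any $\beta<\mathsf u\lambda_0/(1-\lambda_0^2)$ gives the minimax rate. No fixed pair $(\beta,\mathsf u)$ gives consistency for all $\lambda>0$.

### 2.3 Connection with projection pursuit

Spurious correlation is one feature of the scatter plot of two sparse variates. We now describe all such plots. We include a side variable $W$, which in the proof of Theorem 1 is the true pair of canonical variates.

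**H3.** *The triples $(W_i,X_i,Y_i)$ are i.i.d. with independent components. The law $\nu$ of $W_i$ on $\mathbb R^d$ is fixed and has a finite second moment. The vectors $X_i,Y_i$ are centered Gaussian, with covariance eigenvalues in $[1/\kappa,\kappa]$. For $z\in\{x,y\}$, the number $L_z=\log(p_z/n)$ and the integer $k_z$ satisfy*

$$L_z\to\infty,\qquad L_z=o(n),\qquad k_zL_z/n\to\alpha_z\in(0,\infty).$$

Define the random set

$$\widehat{\mathcal K}=\Big\{\frac1n\sum_{i=1}^n\delta_{(W_i,\,v_x^\top X_i,\,v_y^\top Y_i)}:\ v_z^\top\Sigma_zv_z=1,\ \|v_z\|_0\le k_z\ \text{ for }z=x,y\Big\}.$$

Let $\mathsf N$ be the standard normal law. For a law $\mu$ on $\mathbb R^d\times\mathbb R\times\mathbb R$, set $D(\mu)=\mathrm{KL}(\mu\,\|\,\nu\otimes\mathsf N\otimes\mathsf N)$. Let $D_x(\mu)$ and $D_y(\mu)$ be the relative entropies of its $(w,x)$ and $(w,y)$ marginals with respect to $\nu\otimes\mathsf N$. Put

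$$\mathcal K=\big\{\mu:\ \mu_w=\nu,\quad D_x(\mu)\le\alpha_x,\quad D_y(\mu)\le\alpha_y,\quad D(\mu)\le\alpha_x+\alpha_y\big\}.$$

**Theorem 4.** *Assume H3.*

1. *The Hausdorff distance between $\widehat{\mathcal K}$ and $\mathcal K$, for the bounded Lipschitz metric, tends to zero in probability.*
2. *For each $\mu\in\mathcal K$ and $\epsilon>0$, w.h.p. some element of $\widehat{\mathcal K}$ is within $\epsilon$ of $\mu$ in the quadratic Wasserstein distance $\mathcal W_2$.*
3. *If $\Sigma_x$ and $\Sigma_y$ are identity matrices, Algorithm 1 finds the corresponding vectors w.h.p. It uses $O(np)$ arithmetic operations and $O(n)$ draws from conditional laws that do not depend on $n$ or $p$.*

*The same holds for $X$ alone, with the conditions $\mu_w=\nu$ and $D_x(\mu)\le\alpha_x$.*

*Proof.* See Appendix B.

For example, drop $W$ and take any bivariate law with standard normal margins. It can be extracted from two independent datasets exactly when its mutual information is at most $\alpha_x+\alpha_y$. More generally, the largest spurious value of any weakly continuous index converges to its maximum over $\mathcal K$. For white noise, that value is attained efficiently up to any fixed error.

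## 3 Computation using greedy column selection

The best of $e^{L}$ Gaussian columns in a given direction behaves like a fresh Gaussian vector shifted by $\sqrt{2L}$ in that direction. A shift $\mathbf m\in\mathbb R^n$ therefore costs about $\|\mathbf m\|_2^2/(2L)$ columns. The next lemma writes a target law as the endpoint of a shifted Gaussian walk whose total cost is its relative entropy.

**Lemma 5.** *Let $\mu\in\mathcal K$ and $T\ge1$. There exist a partition of $\{1,\dots,2T\}$ into sets $I_x,I_y$ of size $T$, and random variables $W,U_x,U_y,(m_t,g_t)_{t\le2T}$, such that:*

1. *$(W,U_x,U_y)$ has law $\mu$;*
2. *$g_t$ is standard normal and independent of $(W,m_{\le t},g_{<t})$;*
3. *for $z\in\{x,y\}$,*
$$\sum_{t\in I_z}\mathbb E m_t^2\le2\alpha_z,\qquad \mathbb E\Big(U_z-\frac1{\sqrt T}\sum_{t\in I_z}(g_t+m_t)\Big)^2\le\frac{8D(\mu)}T .$$

*Proof.* See Appendix B.

To leave room in the sparsity budgets, we apply the lemma to $\mu'=(1-\tau)\mu+\tau\,\nu\otimes\mathsf N\otimes\mathsf N$ for a small $\tau>0$. By convexity of relative entropy, each $\alpha_z$ can then be replaced by $(1-\tau)\alpha_z$.

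> **Algorithm 1.** Split the columns of dataset $z$ into $T$ blocks, one for each $t\in I_z$. Split each block into $k_z$ groups of $\lfloor p_z/(Tk_z)\rfloor$ columns, discarding any left over. For $t=1,\dots,2T$, with $t\in I_z$:
>
> 1. Independently for each row $i$, draw $m_{ti}$ from the conditional law of $m_t$ given $(W,m_{<t},g_{<t})$, evaluated at the history of that row. Let $\mathbf e=\mathbf m_t/\|\mathbf m_t\|_2$, or a fixed unit vector if $\mathbf m_t=0$.
> 2. Set $q_t=\min\big(k_z,\ 1+\lfloor\|\mathbf m_t\|_2^2/(2L_z)\rfloor\big)$. In each of the first $q_t$ groups of block $t$, select the column with the largest inner product with $\mathbf e$. Give it weight $(Tq_t)^{-1/2}$ in $v_z$.
> 3. Let $\mathbf c_t$ be the sum of these columns divided by $\sqrt{q_t}$. Obtain $\mathbf g_t$ from $\mathbf c_t$ by replacing its coordinate along $\mathbf e$ with an independent standard normal variable.
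>
> Output the unit vectors $v_x,v_y$.

**Remark.** Several ingredients come from elsewhere. Greedy selection with unequal weights attains the Gaussian rate-distortion function in sparse regression codes [22, 16]. Choosing diffusion increments from Gaussian codebooks by inner products is used for image compression in [17]. For one dataset, Lemma 5 is a discrete form of Föllmer's drift [11, 13]. The inequalities defining $\mathcal K$ have the form of the mutual covering lemma [9], and our ordering of the steps is a version of rate splitting [19]. Stochastic control is applied to dense projections in [15].

## 4 Conclusion

The sparsity cap of the Rayleigh quotient quasi-posterior can be removed at no cost in rate when $b<b_1$, and not when $b>b_1$. The failure comes from spurious sparse fits, whose range is given by Theorem 4.

Our results are asymptotic and concern Gaussian data. Theorems 1 and 3 assume a cross-covariance of rank at most one, and Theorem 3 leaves out the boundary $b=b_1$. The proofs discard terms of relative order $\log\log p/\log p$, so the thresholds may be inaccurate for moderate $p$. We make no claim about the mixing of Markov chains that target (1).

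## References

1. P. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. *PNAS*, 2018.
2. J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.
3. A. Bykhovskaya and V. Gorin. High-dimensional canonical correlation analysis. arXiv:2306.16393.
4. T. Cai, T. Jiang and X. Li. Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. arXiv:1905.08757.
5. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
6. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
7. P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
8. Z. Dong, T. Jiang, T. Pham and J. Yao. Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.
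9. A. El Gamal and E. van der Meulen. A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Trans. Inf. Theory*, 1981.
10. J. Fan, Q.-M. Shao and W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.*, 2018.
11. H. Föllmer. An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems*, 1985.
12. C. Gao, Z. Ma, Z. Ren and H. Zhou. Minimax estimation in sparse canonical correlation analysis. *Ann. Statist.*, 2015.
13. J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
14. A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.
15. A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.
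16. A. No and T. Weissman. Rateless lossy compression via the extremes. *IEEE Trans. Inf. Theory*, 2016.
17. G. Ohayon, H. Manor, T. Michaeli and M. Elad. Compressed image generation with denoising diffusion codebook models. *ICML*, 2025.
18. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
19. B. Rimoldi and R. Urbanke. A rate-splitting approach to the Gaussian multiple-access channel. *IEEE Trans. Inf. Theory*, 1996.
20. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
21. K. M. Tan, Z. Wang, H. Liu and T. Zhang. Sparse generalized eigenvalue problem: optimal statistical rates via truncated Rayleigh flow. *J. R. Stat. Soc. B*, 2018.
22. R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory*, 2014.
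23. Q. Zhu and Y. Atchadé. Minimax quasi-Bayesian estimation in sparse canonical correlation analysis via a Rayleigh quotient function. arXiv:2010.08627.

## A Proofs

Constants $c,C>0$ do not depend on $n$ and may change from line to line. The terms $o_P$ and $O_P$ are uniform over the supports and vectors under discussion. For a function $f$ of one observation, $\|f\|$ is its $L^2$ norm and $\mathbf f\in\mathbb R^n$ lists its sample values. We write $\langle\mathbf f,\mathbf g\rangle_n=\mathbf f^\top\mathbf g/n$, with norm $\|\cdot\|_n$. We use three standard facts.

**(F1)** If $V$ is an $m$-dimensional space of centered jointly Gaussian variables, then [5]
$$\mathbb P\Big(\sup_{f\in V}\|\mathbf f\|_n/\|f\|>1+\sqrt{m/n}+t\Big)\le e^{-nt^2/2}.$$
Hence w.h.p. $\|\mathbf f\|_n\le C\|f\|$ throughout any given family of $e^{O(n)}$ such spaces of dimension at most $n$.

**(F2)** For $\rho\le1$, the unit sphere of $\mathbb R^k$ has a $\rho$-net of size at most $(3/\rho)^k$ [18]. Hence a cap of Euclidean radius $\rho$ has uniform measure at least $(\rho/3)^k$.

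**(F3)** The maximum of $q$ independent standard normal variables, divided by $\sqrt{2\log q}$, tends to $1$ in $L^1$.

Under H1, set
$$\xi=v_{x\star}^\top X,\quad \eta=v_{y\star}^\top Y,\quad X'=X-\Sigma_xv_{x\star}\xi,\quad Y'=Y-\Sigma_yv_{y\star}\eta .$$
Computing covariances shows that $(\xi,\eta)$, $X'$ and $Y'$ are independent. If $v$ vanishes on the support of $v_{x\star}$, then
$$\operatorname{Var}(v^\top X')=\min_t\operatorname{Var}\big((v-tv_{x\star})^\top X\big)\in\big[\|v\|_2^2/\kappa,\ \kappa\|v\|_2^2\big].$$
By symmetry we assume $p_x\ge p/2$. Let $X''$ consist of the coordinates of $X'$ outside the support of $v_{x\star}$. For large $n$ it has at least $p/3$ coordinates, and its covariance eigenvalues lie in $[1/\kappa,\kappa]$.

Let $S$ be the support of $\delta$. In (1), integrate out the inactive coordinates and the length of $\theta_\delta$. The law of $(S,\theta_\delta/\|\theta_\delta\|_2)$ is then proportional to
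$$\Omega(S,d\theta)=p^{-\mathsf u|S|}e^{\sigma_n\mathsf R_n(\theta)}\pi_S(d\theta),$$
where $\pi_S$ is uniform on the unit sphere of $\mathbb R^S$. The empty set has weight one. We write $|\Omega|\ge1$ for the total mass.

### A.1 Proofs of Theorem 1 and Proposition 2

Add two independent standard normal variables $\xi_0,\eta_0$ to each observation. Let $V_S$ be the span of $\xi,\eta,\xi_0,\eta_0$ and the coordinates of $(X,Y)$ in $S$. For a symmetric $m\times m$ matrix $Q$, set
$$K(Q)=\tfrac12(\operatorname{tr}Q-m-\log\det Q),$$
with $K(Q)=\infty$ unless $Q$ is positive definite. Let $K_S$ be the supremum of $K$ over the sample Gram matrices of orthonormal 4-tuples in $V_S$.

Define $\Delta(r)=J(r)-J(\lambda)$ for $r\ge\lambda$ and $\Delta(r)=0$ for $r<\lambda$. Put $\psi(r)=\beta r-\gamma\Delta(r)$. This function increases on $[-1,\lambda]$ and has derivative $\beta-\gamma r/(1-r^2)$ on $(\lambda,1)$. Its unique maximizer is therefore $\bar r$.

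*Proof of Theorem 1.* Fix $\epsilon>0$. By Lemma 8 below, w.h.p. there is a unit vector $\theta$ with $\mathsf R_n(\theta)\ge\bar r-\epsilon$ whose support satisfies $|S|L/n\le\Delta(\bar r)+\epsilon$. By Lemma 6, $\mathsf R_n$ is $C$-Lipschitz on the unit sphere of $\mathbb R^S$. Since $|S|=o(n)$, the cap of radius $\epsilon$ around $\theta$ has measure $e^{-o(n)}$. As $\mathsf u\log p\sim\gamma L$ and $\epsilon$ is arbitrary,
$$n^{-1}\log|\Omega|\ge\psi(\bar r)-o_P(1). \tag{2}$$

Let $\Lambda=(\beta+2)/(\mathsf u-1)$. For large $n$, supports larger than $\Lambda n/L$ have total weight at most
$$e^{\sigma_n}\sum_{k>\Lambda n/L}p^{-(\mathsf u-1)k}\le e^{-n}.$$

For the other supports, write $t=|S|L/n$ and $r=\mathsf R_n(\theta)$. Lemmas 6 and 7 give $\Delta(r)\le K_S+o_P(1)$ and $K_S\le t+o_P(1)$. Therefore
$$\begin{aligned}\beta r-\gamma t&=\psi(r)-(\gamma-1)(t-\Delta(r))+\Delta(r)-t\\ &\le\psi(r)-(\gamma-1)|t-\Delta(r)|+K_S-t+o_P(1).\end{aligned}$$
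The density of $\Omega$ with respect to $\pi_S$ is $\exp\{n(\beta r-\gamma t+o(1))\}$. By Lemma 6, the sum of $e^{n(K_S-t)}$ over these supports is at most $e^{o_P(n)}$. Comparing with (2), the set
$$\big\{\psi(r)-(\gamma-1)|t-\Delta(r)|\le\psi(\bar r)-\epsilon\big\}$$
has quasi-posterior probability at most $e^{-n\epsilon/2}$, w.h.p. Since $\gamma>1$, it follows that $r\to\bar r$ and $t\to\Delta(\bar r)$ under $\Pi$, with exponentially small exceptional mass. Lemma 7(2) and $K_S\le t+o_P(1)$ now give the limit of $\mathsf R$. ∎

*Proof of Proposition 2.* Note that $\Delta(r_\alpha)=\alpha$. For $|S|\le s$, Lemma 6 gives $K_S\le\alpha+o_P(1)$. Lemma 7(1) then yields $\mathsf R_n(\hat\theta)\le r_\alpha+o_P(1)$. Lemma 8, with $r\uparrow r_\alpha$, gives the reverse inequality. Lemma 7(2) gives the limit of $\mathsf R(\hat\theta)$. ∎

The first lemma counts the supports on which the sample covariance is distorted.

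**Lemma 6.** *Assume H1–H2 and fix $\Lambda,\epsilon>0$. W.h.p., for all $0\le k\le\Lambda n/L$,*
$$\sum_{|S|=k}e^{nK_S}\le e^{kL+\epsilon n}.$$
*Consequently, the following hold w.h.p.*

*(a) For $|S|\le\Lambda n/L$, the eigenvalues of $\hat B_{SS}$ lie in $[c,C]$, and $\mathsf R_n$ is $C$-Lipschitz on the unit sphere of $\mathbb R^S$.*

*(b) For each $\tau>0$ there is a constant $\tau'>0$ such that $|\langle\mathbf f,\mathbf g\rangle_n-\mathbb Efg|\le\tau\|f\|\|g\|$ for all $f,g\in V_S$ with $|S|\le\tau'n/L$.*

*Proof.* We may take $\epsilon<1$. The function $\tilde K=\min(K,\Lambda+1)$ is continuous and is constant outside a compact set, so it is uniformly continuous.

For a fixed orthonormal 4-tuple, Cramér's theorem [6] gives a large deviation principle for its sample Gram matrix $\hat Q$. The rate function is the Legendre transform of $H\mapsto-\frac12\log\det(I-2H)$, which is $K$. Varadhan's lemma [6] gives $\mathbb Ee^{n\tilde K(\hat Q)}=e^{o(n)}$. This expectation is the same for every tuple.

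For fixed $\rho>0$, the orthonormal 4-tuples of $V_S$ have a $\rho$-net of size $(C/\rho)^{4(k+4)}=e^{o(n)}$. By (F1), w.h.p. passing to the net changes every Gram matrix by at most $C\rho$. For small $\rho$, it changes $\tilde K$ by at most $\epsilon/2$. Also, uniformly in $k\le\Lambda n/L$,
$$\log\binom pk\le kL+k\log(en/k)=kL+o(n).$$
Apply Markov's inequality to the sum of $e^{n\tilde K}$ over supports and net points, and take a union bound over $k$. This proves the claim with $\min(K_S,\Lambda+1)$ in place of $K_S$. That bound forces $\min(K_S,\Lambda+1)\le\Lambda+\epsilon$, so the truncation is inactive.

Any two elements of $V_S$ lie in the span of an orthonormal 4-tuple. The sublevel sets of $K$ are compact sets of positive definite matrices, and they shrink to $\{I\}$ as the level tends to zero. Together with $|\theta^\top\hat A\theta|\le\theta^\top\hat B\theta$, this gives (a) and (b). ∎

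The next lemma bounds the correlation that a given distortion can produce, and identifies the case of equality.

**Lemma 7.** *Assume H1–H2 and fix $\Lambda$. The following hold uniformly over $|S|\le\Lambda n/L$ and $\theta\neq0$ supported in $S$.*

1. *$J(\mathsf R_n(\theta))\le J(\lambda)+K_S+o_P(1)$.*
2. *Let $r\in[\lambda,1)$ with $r>0$, and let $\epsilon>0$. There is $\tau>0$ such that, w.h.p., the conditions $|\mathsf R_n(\theta)-r|\le\tau$ and $K_S\le\Delta(r)+\tau$ imply $|\mathsf R(\theta)-\lambda^2/r|\le\epsilon$.*

*Proof.* Scale $\theta=(v_x^\top,v_y^\top)^\top$ so that $\theta^\top B\theta=2$, and write
$$v_x^\top X=x_1\xi+x_2\xi',\qquad v_y^\top Y=y_1\eta+y_2\eta' .$$
Here $\xi'$ is $v_x^\top X'$ scaled to variance one, or $\xi_0$ if that variable vanishes. The variable $\eta'$ is defined likewise. Then $\|x\|_2^2+\|y\|_2^2=2$.

The covariance $Q_0$ of $(\xi,\xi',\eta,\eta')$ is the identity, except that the entries $(1,3)$ and $(3,1)$ equal $\lambda$. Let $Q$ be the sample Gram matrix, with $2\times2$ blocks $Q_x,Q_y,Q_{xy}$. Let $r_1\ge r_2$ be the singular values of $Q_x^{-1/2}Q_{xy}Q_y^{-1/2}$. Then
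$$\mathsf R(\theta)=\lambda x_1y_1,\qquad \mathsf R_n(\theta)=\frac{2x^\top Q_{xy}y}{x^\top Q_xx+y^\top Q_yy},\qquad|\mathsf R_n(\theta)|\le r_1 .$$

The $(\xi,\eta)$ submatrix of $Q$ does not depend on $\theta$, and it converges to that of $Q_0$. Hence $\operatorname{tr}(Q_0^{-1}Q)=\operatorname{tr}Q+o_P(1)$. Moreover $\det Q_0=1-\lambda^2$ and $\det Q=\det Q_x\det Q_y\,(1-r_1^2)(1-r_2^2)$. Thus
$$K_S\ge K(Q_0^{-1/2}QQ_0^{-1/2})=K(Q_x)+K(Q_y)+J(r_1)+J(r_2)-J(\lambda)+o_P(1).$$
Since $K$ and $J$ are nonnegative, part 1 follows.

In part 2, take $\tau\le1$. Then $(Q,x,y)$ lies in a fixed compact set on which all these quantities are continuous. W.h.p. the hypotheses imply
$$|Q_{13}-\lambda|\le\tau,\qquad|\mathsf R_n(\theta)-r|\le\tau,\qquad K(Q_x)+K(Q_y)+J(r_1)+J(r_2)\le J(r)+2\tau .$$
By compactness, it suffices to show that these conditions with $\tau=0$ force $\lambda x_1y_1=\lambda^2/r$.

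Since $r_1\ge r$, they give $Q_x=Q_y=I$, $r_1=r$ and $r_2=0$. So $Q_{xy}$ has rank one and norm $r$, and $x^\top Q_{xy}y=r$. As $\|x\|_2^2+\|y\|_2^2=2$, this requires $\|x\|_2=\|y\|_2=1$ and $Q_{xy}=rxy^\top$. The top left entry gives $\lambda=rx_1y_1$, as needed. ∎

Finally, the bound in Lemma 7(1) is attained.

**Lemma 8.** *Assume H1–H2, and let $r\in[\lambda,1)$ and $\epsilon>0$. W.h.p. there is $\theta\ne0$ with $\|\theta\|_0L/n\le\Delta(r)+\epsilon$ and $\mathsf R_n(\theta)\ge r-\epsilon$.*

*Proof.* If $r=\lambda$, take $\theta_\star$. Otherwise put $t=\sqrt{r^2-\lambda^2}$. Let $\mu$ be the centered Gaussian law of $(\xi,\eta,U)$ with unit variances and
$$\mathbb E\xi\eta=\lambda,\qquad \mathbb E\xi U=0,\qquad \mathbb E\eta U=t.$$
Its covariance has determinant $1-r^2$. So with $W=(\xi,\eta)$ we have $D_x(\mu)=\Delta(r)$.

Apply Theorem 4(2) to the single dataset $X''$, with $k_x=\lfloor\Delta(r)n/L\rfloor$. It gives a $k_x$-sparse $v$ such that the sample second moments of $(\xi,\eta,v^\top X'')$ are as close as we wish to those of $\mu$.

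Let $\theta$ represent the variates $(\lambda\xi+t\,v^\top X'')/r$ and $\eta$. Together they involve at most $k_x+s_\star$ coordinates of $(X,Y)$. Under $\mu$, the variates $(\lambda\xi+tU)/r$ and $\eta$ have unit variances and covariance $r$. The claim follows since $s_\star L=o(n)$. ∎

### A.2 Proof of Theorem 3

Write $\|h\|_B^2=h^\top Bh$. If $\|\theta\|_B=1$, decompose $\theta=t\theta_\star+h$ with $h^\top B\theta_\star=0$ and $|t|\le1$. The quantities $\|h\|_B$ and $\ell(\theta)/\sqrt2$ are the sines of the angle between $\theta$ and $\theta_\star$ in two equivalent norms. Hence
$$c\,\ell(\theta)\le\|h\|_B\le C\ell(\theta),\qquad h^\top Ah=2\lambda(h_x^\top\Sigma_xv_{x\star})(h_y^\top\Sigma_yv_{y\star})\le0. \tag{3}$$
The last inequality holds because the two factors sum to zero. Since $A\theta_\star=\lambda B\theta_\star$, we have $\lambda-\mathsf R(\theta)=\lambda\|h\|_B^2-h^\top Ah$, and so
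$$c\,\ell(\theta)^2\le\lambda-\mathsf R(\theta)\le C\ell(\theta)^2. \tag{4}$$

*Part 3.* Theorem 1 gives $\mathsf R(\theta_\delta)\to\lambda^2/r_0<\lambda$. By (4), $\ell\ge c$ under $\Pi$. Moreover,
$$\|\widehat{\mathcal P}-P_{\theta_\star}\|_{\mathsf F}\ge1-\operatorname{tr}(\widehat{\mathcal P}P_{\theta_\star})\ge\tfrac12\int\ell^2\,d\Pi .$$

*Upper bounds in parts 1 and 2.* Now $b\le\gamma$, so $\bar r=\lambda$. By Theorem 1 and (4), $\ell\to0$ under $\Pi$. By the proof of Theorem 1, for any fixed $\tau'>0$ we may restrict attention to $1\le|S|\le\tau'n/L$, at the cost of quasi-posterior mass $e^{-cn}$. We do so in all upper bounds on masses below. Set
$$\hat r=\mathsf R_n(\theta_\star),\qquad \tilde\Omega=e^{-\sigma_n\hat r}\Omega,\qquad \varphi_b(x)=b(1-x)-\mathsf u-\frac{a-x}2 .$$
The cap of radius $1/n$ around the direction of $\theta_\star$ in $\mathbb R^{S_\star}$ gives, by (F2) and Lemma 6(a),
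$$|\tilde\Omega|\ge e^{-Cs_\star\log p}\quad\text{w.h.p.} \tag{5}$$

Let $|S|=k$, and let $e\in\mathbb R^S$ be a unit vector parallel to the restriction of $\theta_\star$ to $S$ (arbitrary if that restriction vanishes). On the unit sphere of $\mathbb R^S$, we have $\ell(\theta)^2\ge1-(e^\top\theta)^2$. For $k\ge2$, the right side has law $\mathrm{Beta}(\frac{k-1}2,\frac12)$ under $\pi_S$, so its distribution function at $y$ is at most $y^{(k-1)/2}$. Therefore
$$\int e^{-cn\ell^2}d\pi_S\le\Gamma\big(\tfrac{k+1}2\big)(cn)^{-(k-1)/2}\le\Big(\frac k{cn}\Big)^{(k-1)/2}. \tag{6}$$
This also holds for $k=1$.

Fix $b''>\max(b,1)$, and choose $\tau\in(0,1)$ with $b'=(1-\tau)b''>b$. Since $b''\ge1$, inequality (7) of Lemma 9 below gives
$$\sum_{|S|=k}e^{b'\chi_S^2/2}\le\Big(\sum_{|S|=k}e^{(1-\tau)\chi_S^2/2}\Big)^{b''}\le e^{b''k\log(p/k)+C(k+s_\star+\log p)} .$$
Combine this with (6) and the first bound in (9). W.h.p., uniformly in $k$ and $y\ge0$,
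$$\tilde\Omega(|S|=k,\ \ell^2\ge y)\le\exp\Big\{k\log p\,\Big[\varphi_{b''}\Big(\frac{\log k}{\log p}\Big)+o(1)\Big]+C(s_\star+\log p)-cny\Big\}.$$

The function $\varphi_{b''}$ is decreasing. We choose $b''$ and a size $\bar k$ as follows.

* In part 1, take $b''<b_1$, so that $\varphi_{b''}(a_\star)<0$. Set $\bar k=s_\star$.
* In part 2, $\zeta$ is the root of $\varphi_b$. Given $\epsilon>0$, take $b''$ so close to $b$ that $\varphi_{b''}(\zeta+\epsilon)<0$. Set $\bar k=p^{\zeta+\epsilon}$, which exceeds $s_\star$ for large $n$.

In both cases the bracket is negative for $k\ge\bar k$ and bounded for $k<\bar k$. Summing over $k$ and using (5),
$$\Pi(\ell^2\ge y\mid\mathbf Z)\le e^{-cn}+e^{C\bar k\log p-cny}.$$
Taking $y$ to be a large multiple of $\bar k\log(p)/n$ makes the right side at most $e^{-cn}+1/p$. This proves both upper bounds. The bound for $\widehat{\mathcal P}$ in part 1 follows from $\|\widehat{\mathcal P}-P_{\theta_\star}\|_{\mathsf F}^2\le\int\ell^2d\Pi$ and $\ell^2\le2$.

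*Lower bound in part 2.* Fix $x\in(a_\star,\zeta)$ and put $k=\lfloor p^x\rfloor$. If $\ell(\theta)^2\le k/n$, the second bound in (9) gives
$$\sigma_n(\mathsf R_n(\theta)-\hat r)\le\tfrac{\mathsf u-1}2(|S|+s_\star)\log p+Ck .$$
There are at most $p^j$ supports of size $j$, so
$$\tilde\Omega(\ell^2\le k/n)\le e^{C(s_\star\log p+k)}=e^{o(k\log p)}.$$
By Lemma 10 below, $|\tilde\Omega|\ge e^{ck\log p}$ w.h.p. Hence $\ell^2>k/n$ under $\Pi$. Letting $x\uparrow\zeta$ completes the proof. ∎

For the two remaining lemmas, put $M=\hat A-\hat r\hat B$. Then $\theta_\star^\top M\theta_\star=0$, and
$$\mathsf R_n(\theta)-\hat r=\frac{\theta^\top M\theta}{\theta^\top\hat B\theta}.$$

**Lemma 9.** *Assume H1–H2 and $\lambda>0$. There are random variables $\chi_S\ge0$ with the following property. For any $b'>b$ and $\tau\in(0,1)$, there are $c,C,\tau'>0$ such that three bounds hold w.h.p. For all $k$,*
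$$\sum_{|S|=k}e^{(1-\tau)\chi_S^2/2}\le p^2\binom pk\tau^{-(k+s_\star)/2}. \tag{7}$$
*For all $S$ and all $h$ supported in $S\cup S_\star$,*
$$|h^\top M\theta_\star|\le C\|h\|_2\sqrt{(|S|+s_\star)\log(p)/n}. \tag{8}$$
*For all $|S|\le\tau'n/L$ and all $\theta\ne0$ supported in $S$,*
$$\sigma_n(\mathsf R_n(\theta)-\hat r)\le\min\Big\{\tfrac{b'}2\chi_S^2+\log p-2cn\ell(\theta)^2,\ \ C\ell(\theta)\sqrt{n(|S|+s_\star)\log p}\Big\}. \tag{9}$$

*Proof.* We have
$$\sqrt2\,h^\top M\theta_\star=\langle\mathbf Xh_x,\boldsymbol\eta-\hat r\boldsymbol\xi\rangle_n+\langle\mathbf Yh_y,\boldsymbol\xi-\hat r\boldsymbol\eta\rangle_n. \tag{10}$$
The number $\hat r$ depends only on $(\boldsymbol\xi,\boldsymbol\eta)$ and equals $\lambda+O_P(n^{-1/2})$. So replacing $\mathbf X,\mathbf Y$ by $\mathbf X',\mathbf Y'$ changes (10) by $O_P(n^{-1/2})\|h\|_B$. Write the resulting expression as $\sqrt2\,h^\top\Xi$.

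Given $(\boldsymbol\xi,\boldsymbol\eta)$, the vector $\Xi$ is centered Gaussian with covariance at most $\omega^2B/n$, where
$$\omega^2=\tfrac12\max\big(\|\boldsymbol\eta-\hat r\boldsymbol\xi\|_n^2,\ \|\boldsymbol\xi-\hat r\boldsymbol\eta\|_n^2\big)=\tfrac12(1-\lambda^2)+o_P(1).$$
Let $\chi_S$ be the supremum of $\sqrt n\,h^\top\Xi/(\omega\|h\|_B)$ over $h\neq0$ supported in $S\cup S_\star$. Then $\chi_S^2$ is stochastically dominated by a chi-square variable with $|S|+s_\star$ degrees of freedom. Markov's inequality and a union bound over $k$ give (7).

Taking $\tau=1/2$ in (7) shows that $\chi_S^2\le C(|S|+s_\star)\log p$ for all $S$. This proves (8), because
$$|h^\top M\theta_\star|\le n^{-1/2}(\omega\chi_S+O_P(1))\|h\|_B .$$

Now normalize and decompose $\theta=t\theta_\star+h$ as in (3). The variates $h_x^\top X$ and $h_y^\top Y$ belong to $V_S$. Given $\epsilon\in(0,\lambda)$, Lemma 6(b) and (3) show that, for small $\tau'$,
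$$h^\top Mh\le-(\lambda-\epsilon)\|h\|_B^2,\qquad|\theta^\top\hat B\theta-1|\le\epsilon .$$
Since $\theta^\top M\theta=2t\,h^\top M\theta_\star+h^\top Mh$,
$$\mathsf R_n(\theta)-\hat r\le\frac{2(\omega\chi_S+O_P(1))}{(1-\epsilon)\sqrt n}\|h\|_B-\frac{\lambda-\epsilon}{1+\epsilon}\|h\|_B^2 .$$
Dropping the last term and using (3) gives the second bound in (9).

For the first bound, apply $2w\|h\|_B\le w^2/\lambda'+\lambda'\|h\|_B^2$ with $\lambda'$ slightly below $(\lambda-\epsilon)/(1+\epsilon)$. We have $\sigma_n\omega^2/(n\lambda)\to b/2$. So for small $\epsilon$, the first resulting term, multiplied by $\sigma_n$, is at most $b'\chi_S^2/2+O_P(1)$. The remaining terms, multiplied by $\sigma_n$, are at most $-2cn\ell(\theta)^2$ by (3). ∎

**Lemma 10.** *In the setting of Theorem 3(2), let $x\in(a_\star,\zeta)$ and $k=\lfloor p^x\rfloor$. Then $|\tilde\Omega|\ge e^{ck\log p}$ w.h.p.*

*Proof.* Note that $s_\star=o(k)$ and $k\log p=o(n)$. Fix a small $\tau>0$ and apply Lemma 11 of Appendix B to $X''$. Split the columns of the resulting matrix $\mathbf G$ into $k$ groups of equal size, discarding any left over. In each group, select the column with the largest inner product with $\boldsymbol\eta-\hat r\boldsymbol\xi$.

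Let $f$ be the sum of the corresponding standardized coordinates of $X''$, divided by $\sqrt k$. Then $f=h_x^\top X$, where $h=(h_x^\top,0)^\top$ satisfies $\|h\|_B^2\le1+\tau$. It is supported in a set $S\supset S_\star$ of size $k+s_\star$.

The selection is independent of $\mathbf G'$, so the contribution of $\mathbf G'$ to (10) is $O_P(n^{-1/2})$. By (F3),
$$w:=h^\top M\theta_\star=(1+o_P(1))\sqrt{(1-\tau)(1-\lambda^2)\,k\log(p/k)/n}.$$
By Lemma 6(b), $h^\top Mh=-\hat r\|\mathbf f\|_n^2\ge-\lambda(1+\tau)-o_P(1)$. So $\theta_1=\theta_\star+(w/\lambda)h$ satisfies
$$\theta_1^\top M\theta_1\ge(1-\tau-o_P(1))\,w^2/\lambda .$$

Let $\theta=\theta_1+e$, where $e$ is supported in $S$ and $\|e\|_2\le\|\theta_1\|_2\sqrt{k/n}=o_P(w)$. By (8) and Lemma 6(a), we have $\theta^\top M\theta=\theta_1^\top M\theta_1+o_P(w^2)$ and $\theta^\top\hat B\theta=1+o_P(1)$. Therefore, on a cap of radius $\sqrt{k/n}$,
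$$\sigma_n(\mathsf R_n(\theta)-\hat r)\ge\big((1-\tau)^2b-o_P(1)\big)\,k\log(p/k).$$
Multiplying by the prior weight $p^{-\mathsf u|S|}$ and the cap measure from (F2) gives
$$\log|\tilde\Omega|\ge k\log p\,\big(\varphi_{(1-\tau)^2b}(x)-o_P(1)\big).$$
Since $\varphi_b(x)>0$, the claim follows for small $\tau$. ∎

## B Proof of Theorem 4

From Appendix A, this proof uses only the notation and (F1)–(F3). For a single dataset, omit $Y$ and the steps in $I_y$ throughout.

**Step 1: identity covariances.** Run Algorithm 1 with the representation of $\mu'$. Condition on everything before the selection at step $t$, including $\mathbf m_t$. The columns of block $t$ are then still independent standard Gaussian vectors. The selection uses only their coordinates along $\mathbf e$, which are independent of their components orthogonal to $\mathbf e$. Hence $\mathbf g_t$ is conditionally standard Gaussian in $\mathbb R^n$.

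By induction, the rows $(W_i,(m_{ti},g_{ti})_t)$ are i.i.d. with the law in Lemma 5. For the analysis, append $(U_{xi},U_{yi})$ to each row, drawn from its conditional law. By the law of large numbers,
$$\sum_{t\in I_z}\Big(1+\frac{\|\mathbf m_t\|_2^2}{2L_z}\Big)\le T+(1-\tau+o_P(1))k_z .$$
Since $k_z\to\infty$, w.h.p. the truncation in $q_t$ is inactive and $\|v_z\|_0\le k_z$.

The logarithm of the group size is $L_z+\log(n/k_z)+O(1)\sim L_z$. By (F3),
$$\mathbb E\big|\mathbf c_t^\top\mathbf e-\sqrt{2L_zq_t}\big|=o(\sqrt{k_zL_z})=o(\sqrt n).$$
When the truncation is inactive, we also have $\big|\sqrt{2L_zq_t}-\|\mathbf m_t\|_2\big|\le\sqrt{2L_z}=o(\sqrt n)$. Thus $\|\mathbf c_t-\mathbf g_t-\mathbf m_t\|_n=o_P(1)$. Since $\mathbf Xv_x=T^{-1/2}\sum_{t\in I_x}\mathbf c_t$, Lemma 5 and the law of large numbers give
$$\|\mathbf Xv_x-\mathbf U_x\|_n^2\le8(\alpha_x+\alpha_y)/T+o_P(1).$$
The same holds for $y$.

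The empirical law of $(W_i,U_{xi},U_{yi})$ converges to $\mu'$ in $\mathcal W_2$, since $\mu'$ has finite second moments by Lemma 5. Also $\mathcal W_2(\mu',\mu)\to0$ as $\tau\to0$. Taking $\tau$ small and $T$ large proves part 2 for identity covariances. Each column enters at most one inner product, which proves part 3.

**Step 2: general covariances.** Apply Lemma 11 below to each dataset, with a small parameter $\tau$, and run Step 1 on the two matrices $\mathbf G$. Keeping a fixed fraction of the columns changes $L_z$ by $O(1)$.

Each output $v$ is a unit vector independent of $\mathbf G'$, so $\|\mathbf G'v\|_n^2\le2\tau+o_P(1)$. Applied to the standardized coordinates of the data, $v$ gives a variate with variance in $[1-\tau,1+\tau]$ and sample values $\sqrt{1-\tau}\,\mathbf Gv+\mathbf G'v$. After rescaling both variates to variance one, the empirical law has moved by $O(\sqrt\tau)$ in $\mathcal W_2$. This proves part 2.

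The set $\mathcal K$ is weakly compact. Applying part 2 to a finite net of $\mathcal K$ shows that w.h.p. $\mathcal K$ lies in any fixed neighborhood of $\widehat{\mathcal K}$.

**Step 3: no other laws occur.** Fix $\tau\in(0,1)$. For each support of size $k_z$, take a $\tau$-net of the normalized vectors in the norm $(v^\top\Sigma_zv)^{1/2}$. By (F2), the union $\mathcal N_z$ of these nets satisfies
$$\log|\mathcal N_z|\le k_z\log\frac{3ep_z}{\tau k_z}=n\alpha_z+o(n).$$
By (F1), w.h.p. passing to the nets moves every empirical law by at most $C\tau$ in the bounded Lipschitz metric. Here $C$ does not depend on $\tau$.

For fixed $(v_x,v_y)$, the $n$ points are i.i.d. with law $\nu\otimes\mathsf N\otimes\mathsf N$. By Sanov's theorem [6], their empirical law is at distance at least $\tau$ from $\{D\le\alpha_x+\alpha_y+\tau\}$ with probability at most $e^{-n(\alpha_x+\alpha_y+\tau-o(1))}$. This is summable over $\mathcal N_x\times\mathcal N_y$, with sum tending to zero. The same argument over $\mathcal N_z$ applies to the $(w,z)$ marginal at level $\alpha_z+\tau$.

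Thus w.h.p. every element of $\widehat{\mathcal K}$, and its two marginals, lie within $C\tau$ of the three enlarged sublevel sets. Its $w$ marginal is also within $\tau$ of $\nu$. Relative entropy is lower semicontinuous and has compact sublevel sets. So any sequence of laws with these properties, with $\tau\to0$, has a subsequence converging to a point of $\mathcal K$. For small $\tau$, all such laws are therefore within a prescribed distance of $\mathcal K$. This proves part 1. ∎

*Proof of Lemma 5.* Write $D,D_x,D_y$ for the three entropies of $\mu$, and let $f$ be its density with respect to $\nu\otimes\mathsf N\otimes\mathsf N$. Let $(W,x_1,\dots,x_T,y_1,\dots,y_T)$ have density
$$f\Big(w,\ T^{-1/2}\sum_ix_i,\ T^{-1/2}\sum_iy_i\Big)$$
with respect to $\nu\otimes\mathsf N^{\otimes2T}$. Let $U_x,U_y$ be the two normalized sums, so that property 1 holds. The relative entropies of the whole vector, of $(W,x_{\le T})$ and of $(W,y_{\le T})$ are $D$, $D_x$ and $D_y$.

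For $0\le j\le T$, list the variables in the order
$$x_1,\dots,x_j,\ y_1,\dots,y_T,\ x_{j+1},\dots,x_T,$$
and call them $z_1,\dots,z_{2T}$. Let $\mathcal F_t=\sigma(W,z_{\le t})$, and define the cost of position $t$ by
$$d_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_t\mid\mathcal F_{t-1})\,\|\,\mathsf N\big).$$
By the chain rule, the costs sum to $D$. If $c(j)$ is the total cost of the $x$ variables, then $c(0)=D-D_y$ and $c(T)=D_x\le\alpha_x$. We choose $j$ as follows.

* If $c(0)\le\alpha_x$, take $j=0$. The $y$ variables then cost $D_y\le\alpha_y$.
* Otherwise, take $j$ with $c(j)>\alpha_x\ge c(j+1)$, and call the position of $x_{j+1}$ exceptional. The $y$ variables cost $D-c(j)\le\alpha_y$. Each $x_i$ with $i\ne j+1$ has the same predecessors in orders $j$ and $j+1$. So these variables together cost at most $c(j+1)\le\alpha_x$.

Let $I_x,I_y$ be the positions of the $x$ and $y$ variables in the chosen order. Set $g_t=\Phi^{-1}(F_t(z_t))$, where $\Phi$ is the normal distribution function and $F_t$ is the conditional distribution function of $z_t$ given $\mathcal F_{t-1}$. Since $F_t$ is continuous, $g_t$ is standard normal and independent of $\mathcal F_{t-1}$.

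This monotone coupling is optimal for $\mathcal W_2$. Talagrand's inequality $\mathcal W_2^2(\rho,\mathsf N)\le2\,\mathrm{KL}(\rho\|\mathsf N)$ [20], applied conditionally, gives $\mathbb E(z_t-g_t)^2\le2d_t$.

Put $\bar m_t=\mathbb E[z_t-g_t\mid\mathcal F_{t-1}]$. Let $m_t=0$ at the exceptional position, if there is one, and $m_t=\bar m_t$ elsewhere. Property 2 holds. Since $\mathbb E\bar m_t^2\le2d_t$, so does the first bound in property 3.

Finally, $\sum_{t\in I_z}(z_t-g_t-m_t)$ is a sum of martingale differences $z_t-g_t-\bar m_t$, plus at most one term $\bar m_t$. Each of these two parts has second moment at most $2D$. Their sum has second moment at most $8D$, which gives the second bound. ∎

**Lemma 11.** *Let $X$ be centered Gaussian in $\mathbb R^q$, with covariance eigenvalues in $[1/\kappa,\kappa]$, and let $\tau\in(0,1)$. For large $q$, there is a set of at least $c(\kappa,\tau)q$ coordinates whose standardized versions can be written, on an enlarged probability space, as*
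$$\sqrt{1-\tau}\,G+G'.$$
*Here $G$ is standard Gaussian, $G'$ is centered Gaussian and independent of $G$, and $\operatorname{Cov}(G')\preceq2\tau I$.*

*Proof.* Bourgain and Tzafriri [2] prove the following. For all $C,\tau>0$ there is $c>0$ such that, for large $q$, every $q\times q$ matrix with zero diagonal and norm at most $C$ has a principal submatrix of order at least $cq$ and norm at most $\tau$.

Apply this to the correlation matrix of $X$ minus the identity, whose norm is at most $\kappa^2$. The selected correlation submatrix $R$ satisfies $0\preceq R-(1-\tau)I\preceq2\tau I$. Take this difference as the covariance of $G'$. The pair $(G,G')$ can be drawn conditionally on $X$ using independent randomness, so it remains independent of any data that are independent of $X$. ∎
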